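\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\ET}{\mathcal{E}_T}
\newcommand{\EG}{\mathcal{E}_G}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\Div}{div}

\title{A Short Proof of the Error Estimates for Physics-informed Neural
Networks Approximating Semilinear Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lorenz, Bacho and Kutyniok bounded the $H^1([0,T];L^2(\Omega))$ error of a
physics-informed neural network for a semilinear wave equation by its training
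error and the size of its training set. We give a short proof of this bound,
with smaller constants and in the full space-time $H^1$ norm. Its analytic part
is one integration of a pointwise inequality. We also prove their a priori
estimate, after two necessary corrections to its statement. Here one inverse
inequality for networks replaces the separate estimates of the six residuals.
\end{abstract}

\section{Introduction}

A neural network trained to solve a partial differential equation is tested at
finitely many points only. Error estimates are needed to show that success at
these points gives accuracy on the whole domain. For damped semilinear wave
equations, such estimates are the main result of Lorenz, Bacho and Kutyniok
\cite{LBK}. It consists of an \emph{a posteriori} bound (their Theorem 4.8) and
an \emph{a priori} bound (their Theorem 4.9). This article gives a shorter route
to both and uses no result of \cite{LBK}.

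\subsection{PINNs Explained}

Substituting a network $u_\theta$ into an equation and its side conditions
leaves \emph{residuals}. Their combined $L^2$ norm is the \emph{generalization
error} $\EG$, and its approximation by quadrature is the \emph{training error}
$\ET$. A physics-informed neural network (PINN) \cite{Raissi} is obtained by
minimizing $\ET$. Its distance from the solution $u$ is the \emph{total error}.

\subsection{Error Estimation Results for PINNs}

The combination of a stability estimate with a quadrature bound is due to Mishra
and Molinaro \cite{MM}. De Ryck, Jagtap and Mishra \cite{DJM} added an
approximation theorem for tanh networks and obtained a priori bounds, and
\cite{LBK} follows their scheme. The closest other work is by Qian, Zhang, Huang
and Dong \cite{Qian}. They write wave equations as first-order systems, with a
different loss, and apply Gr\"onwall's lemma to an energy that contains the
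squared error itself. We use the same energy. An energy bound for linear
hyperbolic equations also appears in \cite{MFDL}, and duality is used for linear
problems in \cite{ZMM}. Derivatives of networks are bounded in \cite{DJM} and by
Doum\`eche, Biau and Boyer \cite{DBB}; our Lemma \ref{derivatives} is a compact
form of the induction in \cite{DBB}.

Our other devices are classical. Time-weighted multipliers and continuity
arguments are standard for wave equations, and inverse inequalities are standard
for finite elements \cite{BS}. What we add is their use to shorten this proof.

\subsection{Methodology}

We keep the three questions of \cite{DJM,LBK}.
\begin{itemize}
\item[Q1.] Does some network have small residuals?
\item[Q2.] Do small residuals force a small total error?
\item[Q3.] Is it enough that they are small on the training set?
\end{itemize}
For Q2 we choose a weight in time for which the divergence theorem returns the
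space-time norm of the error directly. The midpoint rule then gives the
a posteriori bound. For Q1 and the a priori bound we use that a network with
bounded weights is almost a polynomial on small cubes. Consequently the $L^2$
norm of the error controls its $C^3$ norm, up to a known factor and a negligible
remainder. This one fact bounds all residuals, the nonlinearity, the boundary
flux and the quadrature errors.

\subsection{Contributions}

\begin{itemize}
\item We prove the explicit a posteriori bound of \cite{LBK} without the
Poincar\'e--Wirtinger inequality, Gr\"onwall's lemma or an imported bound on
network derivatives (Theorem \ref{Q3}).
\item We prove the corrected a priori bound without trace inequalities and
without H\"older and Gagliardo--Nirenberg estimates for the nonlinearity
(Theorem \ref{apriori}). Of the approximation theorem of \cite{DJM}, which
\cite{LBK} uses in $H^2$, we need only the $L^2$ case.
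\item The a posteriori theorem of \cite{LBK} ends with a rate
$\mathcal O(\ET^2+\dots)$ that does not follow from its explicit bound. We
supply a proof (Proposition \ref{quadratic}). Nothing else depends on it.
\end{itemize}

\section{Mathematical Preliminaries}

Let $T>0$ and let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain that
can be partitioned into finitely many cubes. Put
$\Omega_\tau=\Omega\times[0,\tau]$ and $\Sigma_\tau=\partial\Omega\times[0,\tau]$,
and identify $\Omega$ with $\Omega\times\{0\}$. Regularity is understood up to
the boundary, and face by face on $\Sigma_T$. The norm $\|g\|_{C^n}$ is the
supremum of the moduli of all derivatives of order at most $n$ along unit
vectors. Constants hidden in $\lesssim$ do not depend on the training set or on
the quantities $\theta,W,R,\tau,\varepsilon$ below.

\begin{definition}[Neural network]
Let $L,W\in\mathbb N$, $1\le R<\infty$, and let $\sigma\in C^4(\mathbb R)$
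satisfy $1\le\|\sigma\|_{C^1}\le\|\sigma\|_{C^4}<\infty$. A network
$u_\theta:\mathbb R^{d+1}\to\mathbb R$ with $\theta\in\Theta=\Theta_{L,W,R}$ is
a composition of at most $L$ affine maps, with $\sigma$ applied componentwise
between consecutive maps. All layers have dimension at most $W$, and all weights
and biases lie in $[-R,R]$. We write
\[
K_n=\bigl(n\|\sigma\|_{C^n}WR\bigr)^L .
\]
\end{definition}

\begin{definition}[Midpoint rule]
Let $A\in\{\Omega_T,\Sigma_T,\Omega\}$ have dimension $n$. Partition $A$ into
$M$ boxes $B$ of diameter at most $h\lesssim M^{-1/n}$, with midpoints $z_B$,
and set $\Q^A[g]=\sum_B|B|\,g(z_B)$.
\end{definition}

With $A_\tau=A\cap\{t\le\tau\}$ we have
\begin{align}
\Bigl|\int_Ag-\Q^A[g]\Bigr|&\le C_A\|g\|_{C^2}M^{-2/n},\label{mid2}\\
\int_{A_\tau}g&\le\Q^A[g]+C_A'\,h\,\|g\|_{C^1(A_\tau)}\qquad\text{if }g\ge0.
\label{mid1}
\end{align}
Both follow by Taylor expansion at the midpoints. In \eqref{mid2} the linear
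terms integrate to zero. In \eqref{mid1} one expands only on the boxes contained
in $A_\tau$, and the rest of $A_\tau$ has measure $\mathcal O(h)$. The weights
are printed as $1/M$ in \cite{LBK}. They have to be read as $|B|=|A|/M$, as one
sees by taking $g=1$ in \eqref{mid2}.

\section{The Semilinear Wave Equation}

As in the main theorems of \cite{LBK}, we are given a solution
$u\in C^4(\Omega_T)$ of
\begin{equation}\label{wave}
\begin{cases}
u_{tt}-\Delta u+a(x)u_t+f(x,u)=0&\text{on }\Omega_T,\\
u(\cdot,0)=u_0,\quad u_t(\cdot,0)=u_1&\text{on }\Omega,\\
u=0&\text{on }\Sigma_T.
\end{cases}
\end{equation}
We need only the following part of the hypotheses made there.
\begin{itemize}
\item[(A1)] $a\in C^2(\overline\Omega)$ and $a\ge0$.
\item[(A2)] $f\in C^2(\overline\Omega\times\mathbb R)$ and
$|f_u(x,y)|\le c|y|^r$ for some $c>0$ and $r\ge1$.
\end{itemize}

\section{Error Estimation for the Semilinear Wave Equation}

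The proofs of the results in this section are in Appendix \ref{proofs}.

\subsection{PINN Residuals}

Write $v=u_\theta-u$ and $q=\int_0^1f_u(x,u+sv)\,ds$. Then
$f(x,u_\theta)-f(x,u)=qv$, and (A2) and convexity give
\[
|q|\le\hat C:=2^{r-1}c\Bigl(\|u\|_{C^0}^r+\tfrac1{r+1}\|v\|_{C^0}^r\Bigr).
\]
This is the constant $\hat C$ of \cite{LBK}. The six residuals used there are
\begin{align*}
&\Res_{PDE}=v_{tt}-\Delta v+av_t+qv&&\text{on }\Omega_T,\\
&\Res_{s,u}=v,\quad\Res_{s,u_t}=v_t&&\text{on }\Sigma_T,\\
&\Res_{u_0}=v,\quad\Res_{u_1}=v_t,\quad\Res_{\nabla u}=\nabla v
&&\text{on }\Omega\times\{0\}.
\end{align*}
These three sets carry $M_{PDE}$, $M_s$ and $M_t$ training points. Let $A_i$ be
the domain of $\Res_i$, $n_i$ its dimension and $M_i$ its number of points. Set
\[
\EG^2=\sum_i\|\Res_i\|_{L^2(A_i)}^2,\qquad
(\ET^i)^2=\Q^{A_i}\bigl[|\Res_i|^2\bigr],\qquad\ET^2=\sum_i(\ET^i)^2,
\]
and let $I=\{PDE,u_0,u_1,\nabla u\}$.

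Where $|v|\le1$, we have $|q|\lesssim1$ and
$|v\nabla_{x,t}q|\lesssim|v|+|\nabla_{x,t}v|$. Hence
\begin{equation}\label{res}
\|\Res_i\|_{C^j(A_i\cap\{t\le\tau\})}\lesssim\|v\|_{C^{j+2}(\Omega_\tau)}
\quad(j=0,1)\qquad\text{if }|v|\le1\text{ on }\Omega_\tau .
\end{equation}

\subsection{Question 1}

This question matters only for the a priori bound, whose setting is the
following.
\begin{itemize}
\item[(S)] Let $d\le5$, as in the problem posed in \cite{LBK}, and let
$\sigma=\tanh$. Fix $L\ge3$, $b>1$ and an integer $k>\eta:=12(d+2)L+38$, and
assume $u\in H^{k+1}(\Omega_T)$. For sufficiently small $\varepsilon>0$ put
$N=\varepsilon^{-1/(k-\eta)}$, and let
\[
N^{d+1}\le W\le bN^{d+1},\qquad N\ln N\le R\le bN\ln N .
\]
\end{itemize}
For $L=3$ we get the value $\eta=2(18d+55)$ of \cite{LBK}. We abbreviate
\begin{equation}\label{Lambda}
\Lambda=N^{(d+2)L+2},\qquad\text{so that}\qquad
\Lambda^{12}=N^{\eta-14},\quad\Lambda^{12}N^{-k}\le\varepsilon .
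\end{equation}

\begin{theorem}\label{Q1}
Under (S) there is $\theta\in\Theta$ with $\EG+\ET\lesssim\Lambda^5N^{-k}$ for
every training set.
\end{theorem}

This is cruder than the corresponding intermediate result of \cite{LBK}, but it
suffices for the same final rate.

\subsection{Question 2}

The stability estimate holds in every dimension and for every network.

\begin{theorem}\label{Q2}
For every $\theta\in\Theta$,
\[
\|v\|_{H^1(\Omega_T)}^2\le Te^{T(1+\hat C+\sqrt T)}
\Bigl(\sum_{i\in I}\|\Res_i\|_{L^2}^2
+2\sqrt{T|\partial\Omega|}\,\|\nabla v\|_{C^0}\|\Res_{s,u_t}\|_{L^2}\Bigr).
\]
\end{theorem}

\subsection{Question 3}

We come to the main result.

\begin{theorem}[A posteriori bound]\label{Q3}
Let $d\in\mathbb N$, $\theta\in\Theta$ and
$c_i=C_{A_i}\bigl\||\Res_i|^2\bigr\|_{C^2}$. Then
\begin{equation}\label{main}
\|u_\theta-u\|_{H^1(\Omega_T)}^2\le\mathcal C_0(M)\,Te^{T(1+\hat C+\sqrt T)},
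\end{equation}
where
\begin{align*}
\mathcal C_0(M)={}&\sum_{i\in I}\Bigl((\ET^i)^2+c_iM_i^{-2/n_i}\Bigr)\\
&+2\sqrt{T|\partial\Omega|}\,\bigl(K_1+\|u\|_{C^1}\bigr)
\Bigl(\ET^{s,u_t}+\sqrt{c_{s,u_t}}\,M_s^{-1/d}\Bigr).
\end{align*}
The numbers $c_i$ and $\hat C$ are bounded in terms of $d$, $L$, $W$, $R$,
$\|\sigma\|_{C^4}$, $\|u\|_{C^3}$ and the data $\Omega,T,a,f$.
\end{theorem}

This contains the explicit bound of \cite[Theorem 4.8]{LBK}. Let $C_{pw}$ be the
Poincar\'e--Wirtinger constant, $m=\max\{1,2C_{pw}^2\}$ and $m'=2m/C_{pw}^2$.
That bound reads
\[
\int_{\Omega_T}(v^2+v_t^2)\le\mathcal C(M)\,Te^{T(m+m\hat C+m'\sqrt T)} .
\]
Here $\mathcal C(M)$ is obtained from $\mathcal C_0(M)$ by multiplying the $u_0$
summand by $m'$ and all other terms by $m$, and by enlarging $K_1$ to
$16^L(d+1)^2(e^2W^3R\|\sigma\|_{C^1})^L$. Since $m\ge1$ and $m'\ge4$, it follows
from \eqref{main}.

In \cite{LBK} the bound is then summarized as
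$\mathcal O(\ET^2+M_t^{-2/d}+M_{PDE}^{-2/(d+1)}+M_s^{-1/d})$. This omits the
term $\ET^{s,u_t}$, which enters $\mathcal C(M)$ without a square. The error
nevertheless has the stated rate, even with a better power of $M_s$.

\begin{proposition}\label{quadratic}
Uniformly in $\theta\in\Theta_{L,W,R}$,
\[
\int_{\Omega_T}(v^2+v_t^2)
=\mathcal O\bigl(\ET^2+M_t^{-2/d}+M_{PDE}^{-2/(d+1)}+M_s^{-2/d}\bigr).
\]
\end{proposition}

Finally, global minimizers of the training error reach any prescribed accuracy.

\begin{theorem}[A priori bound]\label{apriori}
Assume (S) and
\[
M_{PDE}\ge\varepsilon^{-\frac{(d+1)(\eta-1)}{k-\eta}},\qquad
M_t\ge\varepsilon^{-\frac{d(\eta-1)}{k-\eta}},\qquad
M_s\ge\varepsilon^{-\frac{2d(\eta-1)}{k-\eta}} .
\]
Then every minimizer $\theta^*$ of $\ET$ over $\Theta$ satisfies
$\|u_{\theta^*}-u\|_{H^1(\Omega_T)}=\mathcal O(\varepsilon)$.
\end{theorem}

\begin{remark}
This is \cite[Theorem 4.9]{LBK}, in a stronger norm and without its additional
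conditions on $r$, subject to two corrections. First, the three exponents are
printed there with a doubled minus sign, which makes the conditions empty.
Second, that statement bounds the architecture only from below, whereas its
proof takes $L=3$ and $W,R$ of the sizes in (S).

Both corrections are needed, because PINNs can overfit (compare
\cite[Section 3]{DBB}). Take $a=1$, $f=0$, $u=0$ and a training set with $J$
distinct times, including $0$. The functions $\tanh(t+j)$, $0\le j\le3J$, have
distinct complex poles and so are linearly independent. Some nonzero combination
of them therefore vanishes, with its first two derivatives, at all $J$ times.
Normalize it in $L^2(\Omega_T)$. For all large $W$ and $R$ it is a minimizer with
training error $0$ and total error $1$.
\end{remark}

\section{Conclusion}

The explicit a posteriori bound of \cite{LBK} needs only the divergence theorem,
Taylor's formula and the chain rule. The a priori bound follows from the same
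stability estimate, $L^2$ approximation and an inverse inequality. The argument
also shows that $\hat C$ stays bounded for the minimizers as the networks grow,
a fact that \cite{LBK} uses without proof. We have kept the large regularity
threshold $\eta$ and have not tried to optimize it.

\appendix

\section{Results from Analysis}

Besides Sobolev extension on Lipschitz domains, we use Sobolev's inequality on
the unit cube of $\mathbb R^{d+1}$ \cite{AF} in the form
\begin{equation}\label{sobolev}
\|g\|_{C^3}\lesssim\|g\|_{L^2}+\|D^{k+1}g\|_{L^2},\qquad k+1>3+\tfrac{d+1}2 .
\end{equation}
The following geometric fact is used only for Proposition \ref{quadratic}. It is
trivial for $d=1$.

\begin{lemma}[{\cite[Theorem 1.12]{Verchota}}]\label{smooth}
There are smooth domains $D_j\subset\Omega$ exhausting $\Omega$ and a smooth
vector field $H$ on $\mathbb R^d$ with the following properties. The outer
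normal $\nu$ of each $D_j$ satisfies $H\cdot\nu\ge1$, and
$\int_{\partial D_j}g\to\int_{\partial\Omega}g$ for all
$g\in C(\overline\Omega)$.
\end{lemma}

\section{Results about Neural Networks}

\begin{theorem}[{\cite[Theorem B.7 and Remark 3.3]{DJM}}]\label{approx}
Let $n\ge2$, $p\ge3$, let $B\subset\mathbb R^n$ be a box with integer vertices,
and let $g\in H^p(B)\cap W^{2,\infty}(B)$. There is $C_0\ge1$ such that, for
every integer $J>5$, some tanh network with two hidden layers, width at most
$C_0J^n$ and parameters bounded by $C_0J\ln J$ lies within $C_0J^{-p}$ of $g$ in
$L^2(B)$.
\end{theorem}

\begin{lemma}\label{derivatives}
If $\|\sigma\|_{C^n}<\infty$ and $\theta\in\Theta$, the derivatives of
$u_\theta$ of order $j$ are bounded by $K_n^j$ for $1\le j\le n$.
\end{lemma}

\begin{proof}
Say that $g$ has scale $K$ if its derivatives of order $j$ are bounded by $K^j$
for $1\le j\le n$. The coordinates have scale $1$, and an affine layer
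multiplies the scale by at most $WR$. If $g$ has scale $K$, the chain and product
rules write a derivative of $\sigma(g)$ of order $j$ as at most $j!\le n^j$
terms, each bounded by $\|\sigma\|_{C^n}K^j$. So an activation multiplies the
scale by at most $n\|\sigma\|_{C^n}$.
\end{proof}

\begin{lemma}[Inverse inequality]\label{inverse}
Under (S), every $\theta\in\Theta$ satisfies
$\|v\|_{C^1(\Omega_T)}\lesssim\Lambda/N$ and
\begin{equation}\label{inv}
\|v\|_{C^j(\Omega_\tau)}\lesssim
\Lambda^{j+3}\bigl(\|v\|_{L^2(\Omega_\tau)}+N^{-k}\bigr),
\qquad0\le j\le3,\quad1/\Lambda\le\tau\le T .
\end{equation}
\end{lemma}

\begin{proof}
We have $|u_\theta|\lesssim WR$ and $K_{k+1}\lesssim(WR)^L\lesssim\Lambda/N$. So
Lemma \ref{derivatives} gives the first claim, and also
$\|D^{k+1}v\|_{L^2}\lesssim(\Lambda/N)^{k+1}$. Each point of $\Omega_\tau$ lies
in a cube of side $1/\Lambda$ contained in $\overline{\Omega_\tau}$. Rescaling
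\eqref{sobolev} to this cube gives
\[
|D^jv|\lesssim\Lambda^{j+(d+1)/2}
\bigl(\|v\|_{L^2(\Omega_\tau)}+\Lambda^{-k-1}\|D^{k+1}v\|_{L^2}\bigr),
\]
and $(d+1)/2\le3$.
\end{proof}

\section{Proofs of the Error Bounds}\label{proofs}

\begin{proof}[Proof of Theorem \ref{Q1}]
Extend $u$ to an $H^{k+1}$ function on an integer box and apply Theorem
\ref{approx} with $J=\lfloor N/C_0\rfloor$. This gives $\theta\in\Theta$ with
$\|v\|_{L^2}\lesssim N^{-k}$. By \eqref{inv} and \eqref{Lambda},
$\|v\|_{C^2}\lesssim\Lambda^5N^{-k}\to0$. By \eqref{res}, every residual is then
$\mathcal O(\Lambda^5N^{-k})$ pointwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Q2}]
Let $\rho=v^2+v_t^2+|\nabla v|^2$ and $\lambda=2+\hat C$. Since $a\ge0$ and
$|q|\le\hat C$,
\[
\rho_t-2\Div(v_t\nabla v)=2v_t\bigl(\Res_{PDE}-av_t+(1-q)v\bigr)
\le\Res_{PDE}^2+\lambda\rho .
\]
The weight $w(t)=\int_0^{T-t}e^{\lambda s}ds$ satisfies $w'=-1-\lambda w$, so
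\[
\rho\le w\Res_{PDE}^2-(w\rho)_t+2\Div(wv_t\nabla v).
\]
Integrate over $\Omega_T$. As $w(T)=0$ and $0\le w\le w(0)$,
\[
\int_{\Omega_T}\rho\le w(0)\Bigl(\int_{\Omega_T}\Res_{PDE}^2
+\int_\Omega\rho(\cdot,0)+2\int_{\Sigma_T}|v_t||\nabla v|\Bigr).
\]
The first two integrals add up to $\sum_{i\in I}\|\Res_i\|_{L^2}^2$, and we apply
Cauchy--Schwarz to the third. Finally, $w(0)\le e^{(1+\hat C)T}\sinh T$ and
$\sinh T\le T\cosh T\le Te^{\min\{T,T^2\}}\le Te^{T\sqrt T}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Q3}]
By \eqref{mid2}, $\|\Res_i\|_{L^2}^2\le(\ET^i)^2+c_iM_i^{-2/n_i}$. By Lemma
\ref{derivatives}, $|\nabla v|\le K_1+\|u\|_{C^1}$. Inserting both into Theorem
\ref{Q2} gives \eqref{main}.

The last layer of the network shows that $|u_\theta|$ is at most
$U=R(1+W\max\{\|\sigma\|_{C^0},\sup_{\Omega_T}|(x,t)|\})$, which bounds $\hat C$.
Let $F=\|f\|_{C^2(\overline\Omega\times[-U,U])}$. Since
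$\Res_{PDE}=(\partial_t^2-\Delta+a\partial_t)u_\theta+f(x,u_\theta)$, Lemma
\ref{derivatives} gives
$\sqrt{c_i}\lesssim\|\Res_i\|_{C^2}\lesssim K_4^4+FK_4^2+U+\|u\|_{C^3}$ for all
$i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{quadratic}]
We use the duality method of Lasiecka, Lions and Triggiani \cite{LLT}. Fix
$\tau\le T$ and a domain $D=D_j$ from Lemma \ref{smooth}. Let $\psi$ be a finite
combination of Dirichlet eigenfunctions of $D$ with $\|\psi\|_{L^2}=1$.
Separation of variables gives a smooth solution of $\phi_{tt}=\Delta\phi$ with
$\phi=0$ on $\partial D$, $\phi(\tau)=0$ and $\phi_t(\tau)=\psi$. Its energy
$\int_D(\phi_t^2+|\nabla\phi|^2)$ equals $1$ at all times. Multiplying the
equation by $2H\cdot\nabla\phi$ and integrating gives Rellich's identity
\begin{align*}
\int_0^\tau\!\!\int_{\partial D}(H\cdot\nu)(\partial_\nu\phi)^2
={}&\Bigl[2\int_D\phi_t\,H\cdot\nabla\phi\Bigr]_0^\tau\\
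&+\int_0^\tau\!\!\int_D\Bigl((\phi_t^2-|\nabla\phi|^2)\Div H
+2\nabla\phi\cdot(\nabla H)\nabla\phi\Bigr).
\end{align*}
Hence $\|\partial_\nu\phi\|_{L^2(\partial D\times(0,\tau))}\le C_H$, with $C_H$
depending only on $d$, $T$ and $\|H\|_{C^1(\Omega)}$. By Green's formula,
\[
\frac d{dt}\int_D(v_t\phi_t+\nabla v\cdot\nabla\phi)
=\int_D(v_{tt}-\Delta v)\phi_t+\int_{\partial D}v_t\,\partial_\nu\phi .
\]
Integrate over $[0,\tau]$, take the supremum over $\psi$, and let $j\to\infty$.
With unmarked norms taken in $L^2(\Omega)$, we get
\[
\|v_t(\tau)\|\le\|\Res_{u_1}\|+\|\Res_{\nabla u}\|
+C_H\|\Res_{s,u_t}\|_{L^2(\Sigma_T)}+\int_0^\tau\|\Res_{PDE}-av_t-qv\|\,dt .
\]
Add $\|v(\tau)\|\le\|\Res_{u_0}\|+\int_0^\tau\|v_t\|\,dt$. Gr\"onwall's lemma
gives $\|v(\tau)\|+\|v_t(\tau)\|\le C\EG$, where $C$ depends only on
$\Omega,T,a$ and $\hat C$. Square, integrate in $\tau$, and apply \eqref{mid2}
with the bounds on $c_i$ and $\hat C$ from Theorem \ref{Q3}.
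\end{proof}

\begin{proof}[Proof of Theorem \ref{apriori}]
Let $v=u_{\theta^*}-u$ and $h=N^{1-\eta}$. By minimality and Theorem \ref{Q1},
$\ET\lesssim\Lambda^5N^{-k}$. The boxes have diameter $\mathcal O(h)$ in
$\Omega_T$ and $\Omega$, and $\mathcal O(h^2)$ in $\Sigma_T$. By \eqref{Lambda},
$h\Lambda^{12}\to0$ as $\varepsilon\to0$.

We first check that $v$ is small for $t\le1/\Lambda$. Compare $v(x,t)$ with the
mean of $v(\cdot,0)$ over a cube in $\overline\Omega$ of side $1/\Lambda$
containing $x$. Using $\|v\|_{C^1}\lesssim\Lambda/N$ and then \eqref{mid1}, we
find
\[
|v(x,t)|\lesssim N^{-1}+\Lambda^{d/2}\|\Res_{u_0}\|_{L^2}
\lesssim N^{-1}+\Lambda^3\bigl(\ET+h^{1/2}\Lambda\bigr)\to0 .
\]
So the largest $\tau\le T$ with $|v|\le1$ on $\Omega_\tau$ exists and is at least
$1/\Lambda$.

Put $Y=\|v\|_{H^1(\Omega_\tau)}+N^{-k}$, and take all norms over $t\le\tau$. By
\eqref{inv}, $\|v\|_{C^j}\lesssim\Lambda^{j+3}Y$ for $j\le3$. Therefore
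\eqref{mid1} and \eqref{res} give
\[
\|\Res_i\|_{L^2}^2\lesssim\ET^2+h\Lambda^{12}Y^2\quad(i\in I),\qquad
\|\Res_{s,u_t}\|_{L^2}\lesssim\ET+h\Lambda^6Y .
\]
Apply Theorem \ref{Q2} on $\Omega_\tau$, where $\hat C\lesssim1$:
\[
Y^2\lesssim N^{-2k}+\ET^2+\Lambda^4Y\ET+h\Lambda^{12}Y^2 .
\]
The last term is absorbed on the left, and so
$Y\lesssim N^{-k}+\Lambda^4\ET\lesssim\Lambda^9N^{-k}\le\varepsilon$. Moreover
$\|v\|_{C^0(\Omega_\tau)}\lesssim\Lambda^3Y\lesssim\Lambda^{12}N^{-k}
\le\varepsilon$. For small $\varepsilon$ this norm is less than $1$, so the
maximality of $\tau$ forces $\tau=T$.
\end{proof}

\end{document}
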